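# Parallel Extensions with Rounding Guarantees: Exact Birkhoff and Carathéodory Decompositions in Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Extensions of combinatorial objectives built on exact convex decompositions, such as the Birkhoff extension of Nerem, Luo, Rafiey and Wang, find their vertices one after another. We show that this sequential dependence can be removed without giving up exactness or continuity. First, a doubly stochastic matrix can be decomposed into at most $n^2-2n+2$ permutations in NC. A randomized version uses $\tilde O(n^3)$ operations, which is the worst-case output size up to logarithms. Second, exact decomposition into vertices is in RNC for every integral polytope given by integer inequalities with polynomially bounded slacks. This algorithm never optimizes a linear function over the polytope. Third, any exact decomposition algorithm can be made continuous with two rounds of parallel calls. Together these results give continuous, almost everywhere differentiable extensions with lossless rounding that can be evaluated in polylogarithmic depth. We also prove two limits. The original score-induced Birkhoff extension is P-complete, and the list of inequalities cannot be replaced by a parallel linear optimization oracle unless P ⊆ RNC.

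## 1 Introduction

A function on the vertices of a polytope can be extended by writing each point as a convex combination of vertices and averaging the function values. The best vertex in the combination is no worse than the average, so the extension comes with a rounding guarantee. If the coefficients depend regularly on the point, it can also serve as a loss for gradient methods. On the cube, the Lovász extension [2] achieves all this with one sort, which parallelizes well.

Nerem, Luo, Rafiey and Wang [1] constructed such an extension for permutations. It solves up to about $n^2$ matching problems, each depending on the previous one, and they close by asking for faster methods suited to GPUs. Later constructions for other polytopes [4, 5] are also sequential. Soleymani, Xu, Karalias and Rafiey [6] identify this as a bottleneck of the whole approach and ask for parallel decomposition algorithms. Their own method is parallel, but it gives up exact decomposition.

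### 1.1 Our work

Let $\mathcal Q$ be a polytope and $f$ a function on its vertices. We seek coefficients $\nu_v(x)\ge0$, summing to one, with
$$x=\sum_v\nu_v(x)\,v,\qquad\text{and we set}\qquad F(x)=\sum_v\nu_v(x)f(v).\tag{1}$$
We want polynomial work and depth polylogarithmic in the bit length of the input. This rules out removing one dimension per round. It also rules out gaining one bit of accuracy per round, since $x$ may have exponentially small coordinates.

**A parallel Birkhoff decomposition.** We split a matrix into two matrices that lie on faces with independent spans. Both faces are substantially smaller than the original, and we recurse on them simultaneously.

**Beyond permutations.** General polytopes offer no cycles to cancel. We use a martingale whose steps follow the John ellipsoid, and show that it reaches the vicinity of a vertex in polylogarithmically many steps. To obtain exactness, we locate a face at every scale of $x$ and treat all scales at once.

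**Continuity.** We round $x$ without bias to a floating-point grid and average the decompositions of the rounded points. The construction makes the contribution of the large coordinates insensitive to much smaller ones, which gives continuity on the boundary too.

Our **main contributions** are:

- An NC algorithm for Birkhoff decomposition that meets Carathéodory's bound on the number of terms (Thm. 2.2).
- An RNC algorithm for exact decomposition in all explicitly given integral polytopes with polynomially bounded slacks (Thm. 2.3).
- Continuous extensions with rounding guarantees and polylogarithmic depth on all these polytopes (Thm. 2.8, Properties 1–3).
- P-hardness of the extension of [1], and of every exact decomposition of the forest polytope (Section 3).

### 1.2 Related work

**Extensions and neural combinatorial optimization.** Extensions were proposed as training losses in [3]. The decomposition of [4] is exact and needs only a linear optimization oracle, but it descends one face at a time. The Frank–Wolfe decomposition of [5] is sequential and approximate. The method of [6] projects onto the convex hull of candidates generated in parallel.

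**Parallel decomposition and rounding.** Bipartite edge coloring is in NC [7], which handles matrices with polynomially bounded common denominator. Flow rounding is in NC [8], and flows in $h$-layer acyclic networks can be decomposed in depth $\tilde O(h)$ [9]. We know of no earlier exact Birkhoff decomposition of polylogarithmic depth for entries written in binary.

**Techniques.** Cancelling many disjoint cycles at once is familiar from planar matching [10, 11], and the existence of many such cycles goes back to Erdős and Pósa [12]. Dobbins [13] proved topologically that a point can be split among low-dimensional faces. Our martingale freezes nearly tight constraints as in Lovett and Meka [14]. John ellipsoids have been used for uniform sampling [15], and we compute them by the iteration of [16]. Grouping coordinates by magnitude follows Vavasis and Ye [17], and one step uses a randomized range finder [18]. The gates in Thm. 3.1 are modeled on those of [19].

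## 2 Parallel Birkhoff Extension

This section states the algorithms and their guarantees. Proofs are in App. A.

### 2.1 Preliminaries

Inputs are rational and have bit length $s$. NC means deterministic polynomial work and depth $\log^{O(1)}s$, and RNC is its randomized counterpart. Our randomized decompositions are Las Vegas: they are always correct, and the resource bounds hold in expectation. We freely use NC algorithms for arithmetic, sorting, spanning forests, maximal independent sets and exact linear algebra [20, 21, 22].

It is convenient to work with cones $K=L\cap\mathbb R^N_{\ge0}$, where $L$ is a rational subspace and $N\ge2$. A *ray* is a nonzero vector on an extreme ray of $K$. A *combination* is an explicitly listed nonnegative combination of rays, and a *decomposition* of $x$ is a combination equal to $x$.

**Definition 2.1.** The *slack ratio* of $K$ is the largest ratio between two positive coordinates of a ray. We write $\rho$ for an integer upper bound on it, given with the input.

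A polytope $\{y:My\le b\}$ corresponds to the cone of nonnegative vectors of the form $(t,\,tb-My)$. Its vertices correspond to the rays, and its convex decompositions to decompositions at $t=1$. If $M$, $b$ and the vertices are integral, the slack ratio is at most the larger of 1 and the largest slack. In particular it is polynomial for every 0/1 polytope described by inequalities with polynomially bounded integer coefficients.

For the Birkhoff polytope we use the cone $\mathcal K_n$ of nonnegative $n\times n$ matrices whose row and column sums (*line sums*) are all equal. Its rays are the positive multiples of permutation matrices.

### 2.2 A parallel Birkhoff decomposition

View a set $H$ of matrix entries as a bipartite graph. Let $L(H)$ be the space of matrices supported on $H$ with equal line sums. The subspace with zero line sums has dimension $\beta(H)$, the cyclomatic number of $H$. A *signed cycle* is a nonzero member of this subspace with entries in $\{0,\pm1\}$. For a matrix $B$, we write $L(B)$ and $\beta(B)$ for these quantities on its support.

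Given $B^+,B^-\in\mathcal K_n$, let $H$ be the intersection of their supports. A *transfer* along a nonzero $D\in L(H)$ replaces the pair by $(B^++tD,\,B^--tD)$, with the largest $t$ that keeps both matrices nonnegative. This removes some entry of the support of $D$ from $H$, and neither support grows.

> **Algorithm 1: Parallel Birkhoff decomposition of a nonzero $B\in\mathcal K_n$**
>
> 1. If $\beta(B)=0$, return $B$.
> 2. Find many signed cycles $C_1,\dots,C_q$ with disjoint supports in the support of $B$ (Lemma A.1). Let $e_j$ minimize $B$ on the support of $C_j$, and choose the sign of $C_j$ so that $C_j(e_j)=(-1)^j$.
> 3. Set $B^\pm=\frac12\big(B\pm\sum_jB(e_j)C_j\big)$.
> 4. While $\beta(H)>0$, find many disjoint signed cycles in $H$ and transfer along all of them.
> 5. If $L(H)\ne\{0\}$, transfer along its member with line sums 1.
> 6. Decompose $B^+$ and $B^-$ in parallel.

**Theorem 2.2.** *Algorithm 1 writes a doubly stochastic matrix as a convex combination of linearly independent permutation matrices, hence of at most $n^2-2n+2$ of them. It runs in NC. A Las Vegas version uses $\tilde O(n^3)$ arithmetic operations and comparisons in $\log^{O(1)}n$ rounds.*

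A circulation in a digraph becomes a member of $\mathcal K_n$ after loops are added. Hence exact decomposition of flows into paths and cycles is also in NC.

### 2.3 Beyond the Birkhoff polytope

**Theorem 2.3.** *Given $L$, $\rho$ and $x\in K$, a Las Vegas algorithm computes a decomposition of $x$ with polynomial work and depth $\log^{O(1)}(s\rho)$.*

The theorem applies to every rational polytope, and gives RNC whenever $\rho$ is at most quasi-polynomial. Examples include totally unimodular systems with polynomially bounded integer right-hand sides, the stable matching polytope, and the fractional stable set polytope used in [4].

The proof has four steps. The first is a random walk that needs no assumption on the polyhedron.

**Lemma 2.4 (Walk).** *Let $U\subseteq\mathbb R^N$ be a subspace, $x\ge0$ and $0<\delta\le\frac12$. With polynomial work and depth $\log^{O(1)}(s/\delta)$, one can sample a nonnegative $X\in x+U$ with $\mathbb EX=x$ that has the following property. With probability at least $1-\delta$, no nonzero vector of $U$ vanishes on $\{i:X_i\le\delta x_i\}$.*

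For small $\delta$, the endpoint identifies a ray. Averaging such rays gives an additive approximation.

**Lemma 2.5 (Additive approximation).** *For $x\in K$ and $0<\varepsilon<1$, one can find a combination $y\le x$ with $\|x-y\|_1\le\varepsilon\|x\|_1$, with polynomial work and depth $\log^{O(1)}(s\rho/\varepsilon)$.*

In polylogarithmic depth, this says nothing about exponentially small coordinates. To reach them, we need faces that separate small coordinates from large ones. Call $J\subseteq[N]$ *closed* if it is the zero set of a point of $K$, and write $[x\le t]=\{i:x_i\le t\}$. The next two lemmas have the resource bounds of Thm. 2.3.

**Lemma 2.6 (A face at every scale).** *There is $\Lambda=(N\rho)^{O(\log N)}$ such that, for $x\in K$ and $t>0$, one can find a closed set $J$ with $[x\le t]\subseteq J\subseteq[x\le\Lambda t]$.*

**Lemma 2.7 (Relative approximation).** *For $x\in K$, one can find a combination $y$ with $x/4\le y\le6x$.*

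Iterating Lemma 2.7 makes the relative error polynomially small in every coordinate. One linear system then removes it.

### 2.4 Properties of the parallel extension

The decompositions above need not be continuous. The next theorem repairs this for any rational cone. We regard a combination as a vector of coefficients indexed by the rays of $\ell_1$-norm one.

**Theorem 2.8.** *Let $\mathcal A$ be any procedure that assigns a decomposition to each rational point of $K$. There is a map $\nu$ assigning a decomposition to every point of $K$ such that:*

1. *$\nu$ is continuous on all of $K$;*
2. *$\nu$ is locally piecewise quadratic on the relative interior of each face;*
3. *for rational $x$, $\nu(x)$ is computed in NC from two rounds of at most $N(N+1)^2$ parallel calls to $\mathcal A$.*

On the Birkhoff polytope, we let $\mathcal A$ be the deterministic Algorithm 1. Then $\nu$ has $O(n^8)$ terms. On other polytopes we use Thm. 2.3, with one random tape for each round, fixed once for all $x$. The *parallel extension* of $f$ is the function $F$ defined by (1).

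**Property 1.** *$F$ is continuous and almost everywhere differentiable. If $A,A'$ are doubly stochastic with the same support, then*
$$|F(A)-F(A')|\le n^{O(1)}\,\|f\|_\infty\max_{e:\,A(e)>0}|\ln A(e)-\ln A'(e)|.$$

**Property 2.** *The value $F(x)$, its gradient at almost every point, and the best vertex in $\nu(x)$ can be computed with one parallel round of evaluations of $f$. The remaining computation is in NC for the Birkhoff polytope. In general it has polynomial work and depth $\log^{O(1)}(s\rho)$, in expectation for every $x$.*

**Property 3.** *$F$ agrees with $f$ on the vertices, $\min F=\min f$, and the best vertex $v$ in $\nu(x)$ satisfies $f(v)\le F(x)$.*

## 3 Limits of Parallel Decomposition

The extension $F_S$ of [1] repeatedly subtracts as much as possible of the permutation $P$ that maximizes $\langle S,P\rangle$ in the remaining support. Their explicit example of a score is $S(i,j)=2^{i+nj}$. Unless P = NC, this extension has no NC algorithm, so changing the decomposition was necessary.

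**Theorem 3.1.** *Let $S(i,j)=2^{i+nj}$. Given a doubly stochastic $A$ and two entries $e,e'$, deciding whether $F_S(A)>0$ for the objective $f(P)=P(e)P(e')$ is P-complete.*

The frameworks of [4, 5, 6] access the polytope through linear optimization. This kind of access is not enough for Thm. 2.3.

**Theorem 3.2.** *If every point of the forest polytope of a graph can be decomposed exactly into forests in RNC, then P ⊆ RNC.*

Linear optimization over forests is in NC, and the slacks in the standard description are at most the number of vertices. The only hypothesis of Thm. 2.3 that fails is that the inequalities are listed.

## 4 Concluding remarks

Exactness, continuity and lossless rounding are compatible with polylogarithmic depth, for permutations and for all explicitly given integral polytopes with small slacks. These are complexity results. The polylogarithmic factors and the support of the continuous decomposition are large, and we make no claim about practical speed. We have not determined whether a continuous Birkhoff decomposition with $O(n^2)$ terms can be computed in NC. We also leave open whether Thm. 2.3 can be derandomized, or freed of its dependence on $\rho$.

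## A Deferred Proofs

### A.1 The Birkhoff polytope

**Lemma A.1.** *If $\beta(H)\ge1$, one can find $\Omega(\beta(H)/\log^2n)$ signed cycles of $H$ with disjoint supports in NC. A Las Vegas version has polylogarithmic depth and work $\tilde O(n\beta(H))$.*

*Proof.* If $|H|>8n$, partition $H$ into groups of $4n$ to $8n$ edges and treat them separately. Each group has cyclomatic number at least half its size, so this loses only a constant factor. We may thus assume $|H|\le8n$.

Delete pendant trees and acyclic components, and output every component that is now a cycle. In the rest, suppress vertices of degree two, and expand each vertex of degree above three into a path of vertices of degree three. These operations preserve the cyclomatic number. They take near-linear work, using a spanning forest and list ranking.

If anything remains, it is a cubic multigraph $G$ on $h=O(n)$ vertices with cyclomatic number between $h/2$ and $h$. Edge-disjoint cycles of $G$ give edge-disjoint closed trails of $H$. Since $H$ is bipartite, alternating signs turn these trails into signed cycles.

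Let $\ell=\lceil\log_2h\rceil+1$. Each vertex starts $W=3\cdot2^{\ell-1}\in[3h,6h]$ non-backtracking walks of length $\ell$. Each edge lies on at most $2\ell\cdot2^{\ell-1}\le\ell W$ of all these walks. Pair up walks with the same start and the same end. At most $h$ walks per start are left over, so there are at least $hW/3$ pairs.

The union of a pair contains a cycle, because in a forest a non-backtracking walk is determined by its endpoints. Each pair shares an edge with at most $2\ell^2W$ pairs, itself included. A maximal family of edge-disjoint pairs therefore has at least $h/(6\ell^2)$ members, and one can be found in NC [21]. Take one cycle from each member.

For the work bound, instead select each pair independently with probability $1/(4\ell^2W)$, and discard the selected pairs that share an edge with another. At least $h/(24\ell^2)$ pairs survive in expectation, and never more than $h$. So with probability $\Omega(\ell^{-2})$ at least $h/(48\ell^2)$ survive, and we repeat until this happens. Each trial costs $\tilde O(h^2)=\tilde O(n\beta(H))$. ∎

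*Proof of Thm. 2.2.* For nonzero $B\in\mathcal K_n$ we have $\dim L(B)=\beta(B)+1$. If $\beta(B)=0$, then $B$ is a ray, so step 1 is correct. Suppose $\beta=\beta(B)\ge1$.

Deleting one entry from each of $r$ disjoint signed cycles lowers the cyclomatic number by $r$, because these entries are independent functionals on the span of the cycles. By Lemma A.1, step 4 therefore takes $O(\log^3n)$ iterations.

After step 4 we have $\dim L(H)\le1$. Step 5 removes an entry from the support of the generator, if there is one. Consequently
$$L(B^+)\cap L(B^-)=L(H)=\{0\}.\tag{2}$$
The matrix $B^+$ is nonzero, because its line sums never decrease. The matrix $B^-$ is nonzero, because $B^-(e_1)=B(e_1)$ and $e_1$ is never in $H$. Both spaces in (2) lie in $L(B)$, so
$$\beta(B^+)+\beta(B^-)\le\beta-1.$$
Moreover, $B^+$ vanishes at $e_j$ for odd $j$, and $B^-$ vanishes at $e_j$ for even $j$. Hence
$$\beta(B^\pm)\le\beta-\max(1,\lfloor q/2\rfloor)\le\beta-q/3,$$
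and the recursion has $O(\log^3n)$ levels.

By (2) and induction, the returned matrices are linearly independent. Their number is at most $\dim L(B)\le(n-1)^2+1$. On each level the values $\beta+1$ sum to at most $n^2$, so the Las Vegas version uses $\tilde O(n^3)$ operations.

In step 5, $H$ is a forest. Up to sign, the entry of $D$ on an edge is the number of rows minus the number of columns on one side of that edge. So $D$ is integral, has entries of absolute value at most $n$, and is found by counting in subtrees. Each level thus multiplies the common denominator by at most $2n$, and all numbers have polynomial length. ∎

### A.2 The walk

The following is the algorithm of [16], with rounding added.

**Lemma A.2.** *Let $a_1,\dots,a_N\in\mathbb Q^k$ span $\mathbb R^k$, and let $0<\eta\le1$. In $O(\eta^{-1}\log N)$ rounds of linear algebra, one can find squares of rationals $w_i$ with*
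$$\sum_iw_i\le(1+\eta)k,\qquad\tau_i(w):=a_i^\top\Big(\sum_jw_ja_ja_j^\top\Big)^{-1}a_i\le1\quad\text{for all }i.$$

*Proof.* Ignore zero vectors and let $\epsilon=\eta/10$. Start from $w_i=k/N$. Repeatedly replace $w_i$ by $w_i\tau_i(w)$, rounded up by a factor of at most $1+\epsilon$. We have $w_i\tau_i\le1$ and $\sum_iw_i\tau_i=k$, so every iterate has entries at most 2 and sum at most $(1+\epsilon)k$.

The function $\ln\tau_i$ is convex [16, Lemma 3.4]. By Jensen's inequality and telescoping, the average of the first $T$ iterates has $\ln\tau_i\le\ln(2N)/T$. Take $T=\lceil\ln(2N)/\epsilon\rceil$, multiply the average by $1+2\epsilon$, and round up to squares by a factor of at most $1+\epsilon$. ∎

*Proof of Lemma 2.4.* Choose a rational $\gamma$ with $8\ln(24N)\le\gamma^{-2}=O(\log N)$. Put
$$R=2N/\delta^2,\qquad T=\lceil128\gamma^{-2}\ln R\rceil.$$
The walk starts at $y=x$ and runs $T$ phases of $T$ steps each.

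At the start of a phase, *freeze* the set $Z=\{i:y_i\le\delta x_i\}$. The phase moves in $\{u\in U:u_Z=0\}$. Let $k$ be the dimension of this space, and stop if $k=0$. Otherwise let $b_i\in\mathbb Z^k$, for $i\notin Z$, be the rows of a basis matrix. Define
$$a_i=b_i/y_i,\qquad Q(y,w)=\sum_{i\notin Z}w_ia_ia_i^\top,\qquad\Psi(y)=\max_{w\ge0,\ \sum w_i=k}\ln\det Q(y,w).$$
By the Cauchy–Binet formula,
$$\det Q(y,w)=\sum_{|I|=k}\det(b_I)^2\prod_{i\in I}\frac{w_i}{y_i^2}.\tag{3}$$

*One step.* Take $w$ from Lemma A.2 with $\eta=\gamma^2/16$, and write $Q=Q(y,w)$ and $\tau_i=\tau_i(w)$. Draw independent uniform signs $\sigma_j$ and set
$$h=\gamma Q^{-1}\sum_j\sigma_j\sqrt{w_j}\,a_j,\qquad\xi_i=\langle a_i,h\rangle.$$
If some $|\xi_i|>\frac12$, reset $h$ and $\xi$ to zero. Move to $y_i'=y_i+\langle b_i,h\rangle=y_i(1+\xi_i)$. The law of $h$ is symmetric, so the walk is a nonnegative martingale in $x+U$.

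Before the reset, $\xi_i$ is a Rademacher sum with variance $\gamma^2\tau_i\le\gamma^2$ and fourth moment at most $3\gamma^4\tau_i^2$. By Hoeffding's inequality, a reset has probability at most $2Ne^{-1/(8\gamma^2)}\le\frac1{12}$. By Cauchy–Schwarz, the reset removes at most half of the second moment. So afterwards
$$\mathbb E\xi_i=0,\qquad\mathbb E\xi_i^2\ge\gamma^2\tau_i/2.$$

*The potential rises.* For any $w'\ge0$ with sum $k$, we have $\operatorname{tr}(Q^{-1}Q(y,w'))=\sum_iw_i'\tau_i\le k$. The AM–GM inequality gives $\Psi(y)\le\ln\det Q$. Rescaling $w$ to have sum $k$ gives $\Psi(y')\ge\ln\det Q(y',w)-\eta k$.

The normalized terms of (3) form a distribution on sets $I$ with $\Pr(i\in I)=w_i\tau_i$, as one sees by differentiating in $w_i$. Jensen's inequality for this distribution yields
$$\Psi(y')-\Psi(y)\ge-2\sum_iw_i\tau_i\ln(1+\xi_i)-\eta k.$$
For $|\xi|\le\frac12$ we have $-2\ln(1+\xi)\ge-2\xi+\xi^2/2$. Also $\sum_iw_i\tau_i^2\ge k^2/\sum_iw_i\ge k/2$. The expected increase of $\Psi$ is therefore at least $\gamma^2k/8-\eta k=\gamma^2k/16$.

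To keep numbers short, truncate $h$ toward zero to a number of binary digits fixed before the signs are drawn. Use enough digits that each $y'_i$ changes by a factor within $e^{\pm\gamma^2/64}$. Symmetry is preserved. By (3), the expected increase is still at least $\gamma^2k/32$. No coordinate shrinks by more than a factor $e$ in one step.

*One phase.* Call $y$ *tame* if $y\le(2N/\delta)x$. Suppose a phase leads from a tame $y$ to $y''$, and that freezing at $y''$ lowers the dimension by $r$. The newly frozen rows $b_i$ have rank $r$, so every nonzero term of (3) contains at most $r$ of them. For these rows $y_i/y_i''\le e^T$, and for the others $y_i/y_i''\le R$. Hence
$$\Psi(y'')-\Psi(y)\le2Tr+2k\ln R\le2Tr+T\gamma^2k/64.$$
The left side has expectation at least $T\gamma^2k/32$. It follows that $\mathbb Er\ge\gamma^2k/128$.

*All phases.* The probability that every phase starts tame and the final dimension is positive is at most $N(1-\gamma^2/128)^T\le\delta/2$. By the maximal inequality for nonnegative martingales and a union bound, the walk fails to stay tame with probability at most $\delta/2$. ∎

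### A.3 Exact decomposition

Each random trial below has an outcome that can be checked in NC. We repeat it until it succeeds.

*Proof of Lemma 2.5.* Normalize $\|x\|_1=1$. Apply Lemma 2.4 with $U=\{u\in L:\sum_iu_i=0\}$ and $\delta=1/(4N\rho)$, and let $Z=\{i:X_i\le\delta x_i\}$. Call the sample *good* if no nonzero vector of $U$ vanishes on $Z$ and $X\le4Nx$. By Markov's inequality, it is good with probability at least $\frac12$.

Write a good $X$ as a convex combination of rays of norm one. Their positive coordinates are at least $1/(N\rho)$, while $\|X_Z\|_1\le\delta$. So the rays that are nonzero on $Z$ have total weight at most $\frac14$. Every other ray solves
$$v\in L,\qquad v_Z=0,\qquad\textstyle\sum_iv_i=1,$$
and this system has at most one solution. Solving it therefore gives a ray $v\le\frac43X$. For a bad sample put $v=0$.

Now $0\le v\le6Nx$, $\mathbb Ev\le\frac43x$ and $\mathbb E\|v\|_1\ge\frac12$. By Chernoff bounds, the average $\bar v$ of $O(N\log N)$ independent samples satisfies $\bar v\le2x$ and $\|\bar v\|_1\ge\frac14$ with constant probability. Subtract $\bar v/4$ from $x$. The remainder lies in $K$ and its norm has dropped by a constant factor. Repeat $O(1+\log(1/\varepsilon))$ times. ∎

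For $J\subseteq[N]$, let $L_J$ be the projection of $L$ to the coordinates in $J$. Put $K_J=L_J\cap\mathbb R^J_{\ge0}$ and $\operatorname{rk}J=\dim L_J$. For $g\in L_J$, let $\hat g\in L$ be its lift of least Euclidean norm, which depends linearly on $g$. Let $\bar J$ be the set of coordinates that vanish on the face $\{y\in K:y_J=0\}$. This is the smallest closed set containing $J$.

**Lemma A.3.**

*(a) If $y\in K$ and $i\in\bar J$, then $y_i\le\rho\|y_J\|_1$.*

*(b) If $J$ is closed, then $K_J$ has slack ratio at most $\rho$, and $\|\hat g\|_2\le N\rho\|g\|_1$ for all $g\in K_J$.*

*Proof.* (a) A ray that is positive at $i$ is positive somewhere on $J$. So the inequality holds for rays, and hence for their sums.

(b) Take a point of $K$ with zero set $J$. Adding a large multiple of it makes any lift of $g\in K_J$ nonnegative. Hence $K_J$ is generated by the nonzero projections of rays, which proves the first claim. Write $g$ as a sum of such projections. The corresponding sum of rays is a lift with entries at most $\rho\|g\|_1$. ∎

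*Proof of Lemma 2.6.* Put $\Gamma=4000N^{10}\rho^4$ and $\Lambda=\Gamma^{3\lfloor\log_2N\rfloor+6}$. We maintain $y\in K$ and thresholds $t\le a<b\le\Lambda t$ with
$$[x\le t]\subseteq[y\le a]\subseteq[y\le b]\subseteq[x\le\Lambda t].$$
Initially $(y,a,b)=(x,t,\Lambda t)$. Each round at least halves the *defect* $k=\operatorname{rk}[y\le b]-\operatorname{rk}[y\le a]$ and divides $b/a$ by at most $\Gamma^3$. There are at most $\lfloor\log_2N\rfloor+1$ rounds, so $b/a\ge\Gamma^3$ throughout.

Write $Z=[y\le a]$. If $k=0$, every vector of $L$ that vanishes on $Z$ vanishes on $[y\le b]$. Together with Lemma A.3(a), this gives
$$[y\le b]\subseteq\bar Z\subseteq[y\le\Gamma a]\subseteq[y\le b].$$
So $[y\le b]$ is closed, and we return it.

Otherwise let $k'=\operatorname{rk}[y\le b/\Gamma^2]-\operatorname{rk}[y\le\Gamma a]$. If $k'\le k/2$, replace $(a,b)$ by $(\Gamma a,b/\Gamma^2)$ and end the round. Suppose now that $k'>k/2$. Put $I=[y\le b/\Gamma]$ and $L'=\{u\in L:u_Z=0\}$. We will walk in a $k'$-dimensional subspace of $L'$ on which the coordinates in $I$ control all the others.

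*Such a subspace exists.* Let $J$ be the closure of $[y\le b/\Gamma^2]$. By Lemma A.3(a),
$$\bar Z\subseteq[y\le\Gamma a]\subseteq J\subseteq I.$$
So $W=\{g\in L_J:g_{\bar Z}=0\}$ has dimension at least $k'$. For each coordinate outside $\bar Z$, take a ray that equals 1 there and vanishes on $\bar Z$. The sum $c$ of these rays has entries in $[1,N\rho]$ outside $\bar Z$.

If $g\in W$ and $\|g\|_\infty=1$, then $g+c_J$ and $c_J$ both lie in $K_J$. Lemma A.3(b) gives $\|\hat g\|_2\le\mu:=3N^3\rho^2$. The lifts of $W$ thus form a subspace of $L'$, of dimension at least $k'$, on which $\|u\|_2\le\mu\|u_I\|_2$.

*Finding one.* Let $\Pi$ be the orthogonal projector onto $L'$. By the previous paragraph, its principal submatrix $\Pi_{II}$ has $k'$ eigenvalues of size at least $\mu^{-2}$. For the analysis, let the columns of $V$ be corresponding orthonormal eigenvectors.

Draw an $I\times k'$ matrix $G$ with independent entries uniform in $\{1,\dots,10N\}$. Condition on all columns but one, $g$. The distance of $V^\top g$ from the span of the other columns of $V^\top G$ is at least $|\langle p,g\rangle|$ for a fixed unit vector $p$. Some entry of $p$ has absolute value at least $N^{-1/2}$. So this distance is below $\frac12N^{-1/2}$ with probability at most $1/(10N)$.

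With probability at least $0.9$ this happens for no column, and then $\|V^\top Gz\|_2\ge\|z\|_2/(2N)$ for all $z$. Pad $G$ with zero rows and let $U$ be the range of $\Pi G$. For $u=\Pi Gz$ we get $\|u_I\|_2\ge\|z\|_2/(2N\mu^2)$ and $\|u\|_2\le10N^2\|z\|_2$. Hence $\dim U=k'$ and
$$\|u\|_2\le20N^3\mu^2\|u_I\|_2\qquad(u\in U).$$

*Walking in it.* Apply Lemma 2.4 to $y$ and $U$ with $\delta=1/\Lambda$, obtaining $y'\in K$. With constant probability, the conclusion of that lemma holds and $\|y'_I\|_1\le10\|y_I\|_1$. In that case
$$\|y'-y\|_\infty\le20N^3\mu^2\cdot11Nb/\Gamma\le b/2.$$
Thus $[y'\le b/2]\subseteq[y\le b]$. A coordinate with $y'_i\le\delta y_i$ must have $y_i\le b$, and so $y_i'\le a$.

It follows that $[y'\le a]$ contains $Z$ and that no nonzero vector of $U\subseteq L'$ vanishes on it. Its rank is therefore at least $\operatorname{rk}Z+k'$. The state $(y',a,b/2)$ satisfies the invariant and has defect at most $k-k'<k/2$. ∎

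*Proof of Lemma 2.7.* Restrict to the face of $K$ supported on the support of $x$, and scale by a power of two so that all $x_i>1$. Put $J_p=\emptyset$ for $p\le0$. For all $p\ge1$ in parallel, take $J_p$ from Lemma 2.6 with $t=\Lambda^p$. Only polynomially many calls are needed, since $J_p=[N]$ once $\Lambda^p\ge\|x\|_\infty$.

These closed sets are nested. On the block $B_p=J_p\setminus J_{p-1}$ we have $\Lambda^{p-1}<x_i\le\Lambda^{p+1}$.

*Extracting one scale.* Suppose $J\supseteq J_p$ is closed, $w\in K_J$ agrees with $x$ on $J_p$, and $\|w\|_1\le\Lambda^{p+O(1)}$. Apply Lemma 2.5 to $w$ until the remainder has norm at most $\Lambda^{p-1}/2$. This needs only $\varepsilon=\Lambda^{-O(1)}$.

Keep the terms that are nonzero on $B_p$ and vanish on $J_{p-3}$, and call their sum $z$. The terms that are nonzero on $J_{p-3}$ contribute at most $\rho N\Lambda^{p-2}\le\Lambda^{p-1}/4$ to any coordinate. Therefore
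$$z\le w,\qquad z\ge x/4\ \text{on }B_p,\qquad z=0\ \text{on }J_{p-3},\qquad\|z\|_\infty\le\rho\|z_{B_p}\|_1\le\Lambda^{p+2}/2.\tag{4}$$

*A ray through every coordinate.* For $\ell=1,2,4,\dots$ we maintain the following data. For every $p$ and every $i\in B_p$, we hold a ray $r^i$ of $K_{J_{p+\ell-1}}$ that equals 1 at $i$ and vanishes on $J_{p-3}$. For $\ell=1$, such rays occur among the terms of (4) with $w=x_{J_p}$.

To double $\ell$, let $J=J_{p+2\ell-1}$ and restrict to $J$ the vector
$$u=\widehat{r^i}+N^2\rho^2\sum_{j\in J\setminus J_{p+\ell-1}}r^j.$$
Each $r^j$ in the sum is defined and nonnegative on all of $J$, because $j$ lies in a block of index at least $p+\ell$. By Lemma A.3(b), $\|\widehat{r^i}\|_\infty\le N^2\rho^2$. Hence $u\in K_J$.

Moreover, $u$ vanishes on $J_{p-3}$, $u_i\ge1$ and $\|u\|_1\le(N\rho)^{O(1)}$. Apply Lemma 2.5 to $u$ until the remainder has norm at most $\frac12$. Some term is positive at $i$, and rescaling it gives the new $r^i$. After $O(\log s)$ doublings, every $r^i$ is a ray of $K$.

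*All scales at once.* For each nonempty $B_p$, let $g$ be the least-norm lift of $x_{J_{p+4}}$ and put
$$w=g+\|g\|_\infty\sum_{j\notin J_{p+4}}r^j.$$
Then $w\in K$ and $\|w\|_1\le\Lambda^{p+O(1)}$. The rays in the sum vanish on $J_{p+2}$, so $w$ agrees with $x$ there. Let $z^p$ be the combination given by (4), and let $y=\sum_pz^p$. Then $y\ge x/4$.

For the upper bound, fix $i\in B_q$. Indices $p\ge q+3$ contribute nothing to $y_i$. Each of the five indices with $|p-q|\le2$ contributes at most $x_i$. Indices $p\le q-3$ together contribute at most $\Lambda^{q-1}<x_i$. So $y\le6x$. ∎

*Proof of Thm. 2.3.* Subtract $y/16$ from $x$, with $y$ from Lemma 2.7. This multiplies each coordinate by a factor between $\frac58$ and $\frac{63}{64}$. After $O(\log N)$ repetitions, any point of $K$ is thus approximated by a combination with relative error at most $1/(8N)$ in every coordinate.

Restrict to the support of $x$. For the following calculation, measure coordinate $i$ in units of $x_i$, so that $x=\mathbf 1$. Let $\Pi$ be the orthogonal projector onto $L$ in these units. The points $\mathbf 1+\Pi e_j$ lie in $K$ and have entries at most 2. In parallel, and working in the original units, approximate them by combinations
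$$y^j=\mathbf 1+\Pi e_j-\Delta_j,\qquad\Delta_j\in L,\quad\|\Delta_j\|_\infty\le\frac1{4N}.$$
The matrix $\Delta$ with columns $\Delta_j$ has $\ell_\infty$ operator norm at most $\frac14$. So $\lambda=(\mathrm{Id}-\Delta)^{-1}\mathbf 1$ has entries at least $\frac23$. Also $\lambda=\mathbf 1+\Delta\lambda\in L$, so $\Pi\lambda=\lambda$. Therefore
$$\sum_j\lambda_jy^j=\Big(\sum_j\lambda_j\Big)\mathbf 1+\lambda-\Delta\lambda=\Big(1+\sum_j\lambda_j\Big)x.$$
Dividing by $1+\sum_j\lambda_j$ gives an exact decomposition.

The algorithm nests a constant number of loops, each of length $\log^{O(1)}(s\rho)$. It remains to bound the lengths of the numbers. We recompute every ray from its support by Cramer's rule, as an integer vector whose length depends polynomially on that of $L$. In Lemma 2.5 we round the coefficients of these integer vectors down to powers of two, which at worst halves the progress. The walk uses integer bases computed from $L$ and $G$, and truncated steps.

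Thus every point carried through a loop changes by dyadic combinations of integer vectors of polynomial length. Its positive coordinates shrink by at most a constant factor per step. The required precision therefore grows only additively, and stays polynomial. ∎

### A.4 Continuity

*Proof of Thm. 2.8.* Let the integer $\kappa$ bound the absolute ratio of two nonzero entries in any nonzero vector of $L$ with minimal support. Cramer's rule gives such a $\kappa$ of polynomial length. Rays have minimal support, so the bound applies to them. Let $\Omega$ be the least power of two with $\Omega\ge16N^2\kappa^2$.

*Rounding.* The *coarse grid* consists of the integer powers of two. The *fine grid* divides each $[2^e,2^{e+1}]$ into $\Omega$ equal parts. Let $g\le t<g'$, where $g,g'$ are consecutive grid points. Rounding with threshold $\theta\in(0,1)$ sends $t$ to $g'$ if $\theta<(t-g)/(g'-g)$, and to $g$ otherwise. Zero is sent to zero. For uniform $\theta$ this is unbiased.

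Given $x\in K$ and $\theta,\theta'\in(0,1)$, let $u$ be the coarse rounding of all coordinates with threshold $\theta$. Let $y$ be their fine rounding with threshold $\theta'$. Renumber the coordinates so that $u_1\ge\dots\ge u_N$, breaking ties by original index, and put $u_{N+1}=0$. Then
$$u_p/2\le x_p\le2u_p,\qquad y_p\le2u_p,\qquad|y_p-x_p|\le2u_p/\Omega.$$

Call $p$ *free* if some vector of $L$ has its last nonzero entry at $p$. The free coordinates form a coordinate system on $L$. Let $(g^p)$ be the dual basis. The vector $g^p$ vanishes after position $p$ and has minimal support, so $\|g^p\|_\infty\le\kappa$. It depends only on the ordered list of the first $p$ coordinates, and we compute it from that list alone. Put
$$Y=\sum_{p\text{ free}}y_pg^p.$$
The basis does not depend on $\theta'$, so the average of $Y$ over $\theta'$ is $x$.

*Decomposing $Y$.* Let $q_1<\dots<q_m$ be the *cuts*, meaning the positions $q$ with $u_q>\Omega u_{q+1}$. Put $q_0=0$. The last cut is the size of the support of $x$. Let $Y_j$ be the part of the sum defining $Y$ with $p\le q_j$, so that $Y_0=0$ and $Y_m=Y$.

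The vector $Y_j$ vanishes after $q_j$. At a position $p\le q_j$, the difference $Y_j-x$ is a sum of at most $N$ terms, each of absolute value at most $2\kappa u_p/\Omega$. Hence $Y_j(p)\ge u_p/4$, and $Y_j\in K$.

In the first round, call $\mathcal A$ on every $Y_j$. For each $p\le q_j$, take the first ray in $\mathcal A(Y_j)$ that is positive at $p$, and scale it to equal 1 there. The sum $C_j$ of these rays has entries in $[1,N\kappa]$ up to position $q_j$ and vanishes afterwards. Put $C_0=0$ and
$$r_j=\frac{u_{q_j}}{4N\kappa},\qquad t_j=3N\kappa\,u_{q_j+1},\qquad E_j=Y_j-Y_{j-1}+t_{j-1}C_{j-1}-r_jC_j.$$
We have $r_j\ge t_j$ because $q_j$ is a cut, and $t_m=0$.

We claim that $E_j\in K$. If $q_{j-1}<p\le q_j$, then $Y_j(p)\ge u_p/4\ge r_jC_j(p)$ and $Y_{j-1}(p)=0$. If $p\le q_{j-1}$, write $u'=u_{q_{j-1}+1}$. Then
$$E_j(p)\ge-2N\kappa u'+3N\kappa u'-u'/4\ge0.$$
All later entries are zero, which proves the claim.

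In the second round, call $\mathcal A$ on every $E_j$. By telescoping,
$$\omega(x,\theta,\theta')=\sum_{j=1}^m\big(\mathcal A(E_j)+(r_j-t_j)C_j\big)$$
is a decomposition of $Y$. So its average $\nu(x)$ over $(\theta,\theta')\in(0,1)^2$ is a decomposition of $x$.

*Computation.* For fixed $x$, each of $u$ and $y$ takes at most $N+1$ values, each on an interval of its threshold. So $\nu(x)$ is a weighted sum of at most $(N+1)^2$ combinations, each determined by $(u,y)$. This proves (3). The weights are products of two interval lengths, which are locally piecewise linear in $x$ while its support is fixed. This proves (2).

*Continuity.* Let $x'\to x$ in $K$. For almost every $(\theta,\theta')$, the roundings of $x'$ eventually agree with those of $x$ on the support of $x$, and tend to zero elsewhere. Let $m$ be the number of cuts of $x$. Eventually $x'$ has the same first $q_m$ positions and the same first $m$ cuts as $x$.

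Then $Y_j$, $C_j$, $r_j$ and $E_j$ agree for $j\le m$, and $t_j$ agrees for $j<m$. For $x'$, the number $t_m$ and all later $r_j$, $t_j$ and $E_j$ tend to zero, while the $C_j$ stay bounded. The coefficients of $\mathcal A(E_j)$ sum to $\|E_j\|_1$. Hence $\omega(x',\theta,\theta')\to\omega(x,\theta,\theta')$.

Finally, the coefficients of $\omega(x',\theta,\theta')$ sum to the norm of the vector it decomposes, which is at most $2\|x'\|_1$. Dominated convergence proves (1). ∎

*Proof of Properties 1–3.* The proof above allows different procedures in the two rounds. With a fixed random tape, the algorithm of Thm. 2.3 almost surely terminates on all of its countably many inputs. The inputs of each round are independent of that round's tape, so the expected resource bounds apply.

Continuity, almost everywhere differentiability and Property 2 now follow from Thm. 2.8. The gradient is obtained by differentiating the interval lengths.

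For $\mathcal K_n$, a vector of minimal support is a multiple either of a signed cycle or of a matrix with line sums 1 on a forest. So we may take $\kappa=n$. Suppose the logarithms of the positive entries change by at most $\epsilon$. Then each entry's rounding changes on a set of thresholds of measure $O(\Omega\epsilon)$. The distribution over permutations therefore changes by $O(N\Omega\epsilon)$ in $\ell_1$, which is the bound in Property 1.

A vertex has only the trivial decomposition, and $F(x)$ is an average of values of $f$. As in [1], this gives Property 3. ∎

### A.5 Hardness

*Proof of Thm. 3.1.* The problem is in P by [1]. We reduce from monotone circuit value [23]. Let the gates $1,\dots,m$ be in topological order, with fan-in two and output $m$. Their inputs are earlier gates or the nodes TRUE and FALSE. We may assume that both nodes are used.

*The flow.* Put $w_g=4^{m-g}$. Each wire into gate $g$ carries flow $w_g$. Gate $m$ has one outgoing wire $e'$ to the sink, carrying flow 1. Then gate $g$ receives $2w_g$, and its outgoing wires carry at most $w_g$ in total. Complete the flow and order the outgoing edges as follows.

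- An OR gate has its wires first, and then an edge to the sink carrying the remainder.
- An AND gate has an edge to the sink carrying $w_g$ first, then its wires, and then an edge to the sink carrying the remainder.
- The source has an edge $e$ supplying TRUE first, and then an edge supplying FALSE.

The wires leaving TRUE and FALSE are ordered arbitrarily.

*The matrix.* Subdivide every edge, identifying it with its first half. Number the nodes so that edges go downward, with source $n$ and sink 1. Give the successors of each original node decreasing numbers in the order above. Scale the flow to have value one.

Let $A(i,j)$ be the flow from $j$ to $i$, and put $A(n,1)=1$. For each inner node $v$, let $A(v,v)$ be one minus the flow through $v$. Then $A$ is doubly stochastic. Every permutation in its support is a source–sink path, closed by the entry $(n,1)$, with all other nodes fixed.

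Conversely, a path with positive residual flow on every edge is a permutation in the residual support. Indeed, a node off the path cannot carry all of the residual flow, so its diagonal entry is positive.

*The run.* The score compares permutations lexicographically, starting from column $n$ and preferring larger rows. Two paths that first diverge at $v$ agree in all columns above $v$. So the algorithm always leaves a node by its first unexhausted edge, and the flow removed so far fills the outgoing edges of each node in order.

Consider the moment when $e$ is exhausted. The paths removed up to then are exactly the paths of the decomposition that use $e$. By induction over the gates, a wire is exhausted at this moment if its value is true, and untouched if its value is false. Thus $F_S(A)$, the weight of the paths using both $e$ and $e'$, is positive exactly when the circuit is true. The construction takes logarithmic space. ∎

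*Proof of Thm. 3.2.* It is P-complete to decide whether a network with binary capacities has a flow of a given value [24]. By adding a new source, we may instead ask whether all source edges can be saturated.

For an inner node $v$, let $c_v$ be its outgoing capacity minus the capacity from the source to $v$. If some $c_v<0$, the answer is no, so assume $c\ge0$. For inner nodes $u\ne v$, let $w_{uv}$ be the total capacity between them. By the max-flow min-cut theorem, the answer is yes exactly when
$$\sum_{\{u,v\}\subseteq X}w_{uv}\le\sum_{v\in X}c_v\quad\text{for every set }X\text{ of inner nodes.}\tag{5}$$

Let $\epsilon$ be the reciprocal of one plus the total capacity. On the inner nodes and a new root $r$, define $x_{uv}=\epsilon w_{uv}$ and $x_{rv}=1-\epsilon c_v$.

The forest polytope consists of the $x\ge0$ that put weight at most $|Y|-1$ inside each nonempty vertex set $Y$ [25]. For $r\notin Y$ this holds by the choice of $\epsilon$. For $Y=X\cup\{r\}$ it is exactly (5). So membership in the forest polytope is P-hard.

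A decomposition algorithm decides membership: run it within its resource bounds and check its output, which can be done in NC. ∎
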